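\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{A short proof of Nash implementation\\ in a many-to-one matching market}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider finite many-to-one matching markets in which workers have strict preferences and firms have substitutable and consistent choice functions. Juarez, Manasero and Oviedo (2023) showed that, if only workers are strategic and the law of aggregate demand holds, the firm-optimal stable rule implements the stable correspondence in Nash equilibrium. We give a short proof that works directly from the definitions of stability and firm-optimality and does not need the law of aggregate demand. The same two-line lemma also shortens the proof of their result that, if both sides are strategic, every stable rule implements the individually rational correspondence.
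\end{abstract}

\section{Introduction}

This paper concerns finite markets in which a firm may hire several workers and a worker holds at most one job. Workers rank firms strictly. Each firm is described by a choice function, which we assume throughout to be \emph{substitutable} \citep{KC82} and \emph{consistent}: when some applicants withdraw, the firm keeps the chosen ones who remain, and its choice does not change if it had rejected all those who withdraw.

A clearinghouse that applies a stable rule can only ensure stability with respect to the reports it receives, and no stable rule makes honest reporting a dominant strategy for everyone \citep{Roth82}. It is therefore natural to ask which matchings arise at the pure Nash equilibria of the reporting game.

\citet{JMO23} give two answers. When all agents are strategic, the equilibrium outcomes of any stable rule are exactly the individually rational matchings. When only workers are strategic and firms satisfy the law of aggregate demand (LAD), the equilibrium outcomes of the firm-optimal stable rule are exactly the stable matchings. Their proof of this second, main result draws on the comparative statics theorem of \citet{Crawford91}, the deferred acceptance algorithm, and the Rural Hospital Theorem in the version of \citet{Alkan02}. LAD enters through the last of these.

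We prove the main result without these three tools and without LAD. The proof rests on one observation: at a stable matching, a worker who ranks a firm first must work for it if the firm would choose her from some set containing all its employees. We apply this observation three times, to three different sets. The only result we quote is the existence of the firm-optimal stable matching, which is needed to state the theorem.

Both results have well-known predecessors. For the marriage market, \citet{Roth84a} proves that equilibrium outcomes of the rule that is optimal for the truthful side are stable under the true preferences, and \citet{GS85} support every stable matching by an equilibrium in which the strategic agents list only their partners \citep[see also][Chapter 4]{RS90}. The result on individual rationality goes back to \citet{Alcalde96}. \citet{Sot08,Sot12} treats many-to-one markets with responsive preferences, and \citet{Yazici17} obtains related results for probabilistic stable rules under substitutability and LAD.

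The strategies we use are borrowed from this literature. The equilibrium profiles are those of \citet{JMO23}, and having a worker put her blocking partner first is the classical deviation behind Roth's theorem. The fact that stability survives the relevant change of report is an instance of Maskin monotonicity \citep{KS96}. In the marriage market, \citet[Lemmas 2 and 4]{GIM15} also compare the outcomes of two reports by showing that one outcome is stable under both and then invoking optimality. Our contribution is to make these ideas suffice for substitutable choice functions, with no other machinery.

Section \ref{sec:model} sets out the model and two lemmas. Section \ref{sec:nash} proves the two implementation theorems, and Section \ref{sec:final} comments on the hypotheses.

\section{Model and preliminaries}\label{sec:model}

Let $W$ and $F$ be disjoint finite sets of \textbf{workers} and \textbf{firms}. A preference $P_w$ of worker $w$ is a strict linear order on $F\cup\{\emptyset\}$, where $\emptyset$ stands for unemployment, and $R_w$ is the associated weak order. Firm $f$ is \textbf{acceptable} to $w$ if $f\,P_w\,\emptyset$. Worker $w$ \textbf{ranks $f$ first} if $f$ is the top element of $F\cup\{\emptyset\}$.

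A choice function $C_f$ of firm $f$ assigns to each $T\subseteq W$ a subset $C_f(T)\subseteq T$. For all $U\subseteq T\subseteq W$ we require
\begin{itemize}
\item \textbf{substitutability}: $C_f(T)\cap U\subseteq C_f(U)$;
\item \textbf{consistency}: if $C_f(T)\subseteq U$, then $C_f(U)=C_f(T)$.
\end{itemize}
Let $\mathcal P$ be the set of preference profiles and $\mathcal C$ the set of profiles of such choice functions. A \textbf{market} is a pair $(P,C)\in\mathcal P\times\mathcal C$.

\begin{definition}
A \textbf{matching} $\mu$ assigns to each worker $w$ an element $\mu(w)\in F\cup\{\emptyset\}$. For each firm $f$ we write $\mu(f)=\{w\in W:\mu(w)=f\}$.
\end{definition}

In the market $(P,C)$, a matching $\mu$ is \textbf{blocked}
\begin{itemize}
\item by a worker $w$ if $\emptyset\,P_w\,\mu(w)$;
\item by a firm $f$ if $C_f(\mu(f))\neq\mu(f)$;
\item by a pair $(f,w)$ if $f\,P_w\,\mu(w)$ and $w\in C_f(\mu(f)\cup\{w\})$.
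\end{itemize}
It is \textbf{individually rational} if no worker or firm blocks it, and \textbf{stable} if, in addition, no pair does. These two sets of matchings are denoted by $I(P,C)$ and $S(P,C)$.

Following \citet{Blair88}, write $T\succeq_f U$ when $C_f(T\cup U)=T$. Every market $(P,C)$ has a unique \textbf{firm-optimal stable matching}, that is, a matching $\mu\in S(P,C)$ such that
\begin{equation}\label{eq:opt}
C_f\bigl(\mu(f)\cup\nu(f)\bigr)=\mu(f)\qquad\text{for all } f\in F \text{ and all } \nu\in S(P,C)
\end{equation}
(\citealp{Roth84b}; \citealp{Blair88}; see \citealp{AG03}, for a treatment with choice functions as primitives).

The following lemma is the observation announced in the Introduction.

\begin{lemma}\label{lem:first}
Let $\nu\in S(P',C')$, let $f\in F$, and let $\nu(f)\subseteq T\subseteq W$. If $w\in C'_f(T)$ and $P'_w$ ranks $f$ first, then $\nu(w)=f$.
\end{lemma}

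\begin{proof}
Since $\nu(f)\cup\{w\}\subseteq T$, substitutability gives $w\in C'_f(\nu(f)\cup\{w\})$. If $\nu(w)\neq f$, the pair $(f,w)$ would block $\nu$ in $(P',C')$.
\end{proof}

For a matching $\mu$, let $P^\mu$ be a profile in which the only firm acceptable to each worker $w$ is $\mu(w)$. If $\mu(w)=\emptyset$, no firm is acceptable to her.

\begin{lemma}\label{lem:unique}
If $C'_f(\mu(f))=\mu(f)$ for all $f\in F$, then every $\nu\in S(P^\mu,C')$ equals $\mu$.
\end{lemma}

\begin{proof}
Only workers in $\mu(f)$ find $f$ acceptable, so $\nu(f)\subseteq\mu(f)$. They all rank $f$ first, so Lemma \ref{lem:first} with $T=\mu(f)$ gives $\mu(f)\subseteq\nu(f)$.
\end{proof}

\section{Nash implementation}\label{sec:nash}

\subsection{The individually rational correspondence}

A \textbf{stable rule} $\psi$ selects a matching $\psi(P',C')\in S(P',C')$ for each $(P',C')\in\mathcal P\times\mathcal C$. Together with a true market $(P,C)$, it defines a game $(\psi,P,C)$. Each worker reports a preference, each firm reports a substitutable and consistent choice function, and $\psi$ is applied to the reports. The next two definitions are those of \citet{JMO23}.

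\begin{definition}\label{def:nash}
A profile of reports with outcome $\mu$ is a \textbf{Nash equilibrium} if $\mu(w)\,R_w\,\nu(w)$ whenever a worker $w$ can bring about the outcome $\nu$ by changing only her own report, and $\mu(f)\succeq_f\nu(f)$ whenever a firm $f$ can do so. Here $R_w$ and $\succeq_f$ refer to the true market.
\end{definition}

\begin{definition}\label{def:impl}
A game with true market $(P,C)$ \textbf{implements} a correspondence $\Psi$ from markets to sets of matchings \textbf{in Nash equilibrium} if
\begin{enumerate}[(i)]
\item the outcome of every Nash equilibrium belongs to $\Psi(P,C)$, and
\item every matching in $\Psi(P,C)$ is the outcome of some Nash equilibrium.
\end{enumerate}
\end{definition}

The first result is Theorem 1 of \citet{JMO23}. We keep their strategies, and Lemma \ref{lem:unique} replaces their two runs of deferred acceptance.

\begin{theorem}\label{thm:IR}
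For every market $(P,C)$ and every stable rule $\psi$, the game $(\psi,P,C)$ implements the individually rational correspondence $I$ in Nash equilibrium.
\end{theorem}

\begin{proof}
\textbf{(i)} A worker who declares no firm acceptable is left unmatched, and so is a firm that declares it chooses nobody from any set. An equilibrium outcome $\mu$ therefore satisfies $\mu(w)\,R_w\,\emptyset$ and $\mu(f)\succeq_f\emptyset$ for all $w$ and $f$. This says that $\mu\in I(P,C)$.

\medskip\noindent
\textbf{(ii)} Let $\mu\in I(P,C)$ and put $C^\mu_f(T)=T\cap\mu(f)$. This choice function is substitutable and consistent, and $\psi(P^\mu,C^\mu)=\mu$ by Lemma \ref{lem:unique}. Let $\nu$ be the outcome after one agent deviates. The agents on the other side still accept only their partners under $\mu$. Hence, if the deviator is a worker $w$, then $\nu(w)\in\{\mu(w),\emptyset\}$, and so $\mu(w)\,R_w\,\nu(w)$. If it is a firm $f$, then $\nu(f)\subseteq\mu(f)$, and so $C_f(\mu(f)\cup\nu(f))=C_f(\mu(f))=\mu(f)$. Thus $(P^\mu,C^\mu)$ is a Nash equilibrium.
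\end{proof}

\subsection{The stable correspondence}

Suppose now that the firms' true profile $C$ is known. The \textbf{firm-optimal stable rule} $\psi^C_F$ maps each $P'\in\mathcal P$ to the firm-optimal stable matching of $(P',C)$. In the game $(\psi^C_F,P)$ only the workers submit reports, and Definitions \ref{def:nash} and \ref{def:impl} apply with the workers as the only players.

Theorem 2 of \citet{JMO23} is the following statement under the further assumption of LAD, namely that $|C_f(U)|\le|C_f(T)|$ for all $f\in F$ and all $U\subseteq T\subseteq W$.

\begin{theorem}\label{thm:S}
Let $(P,C)$ be a market, so that each $C_f$ is substitutable and consistent. Then the game $(\psi^C_F,P)$ implements the stable correspondence $S$ in Nash equilibrium.
\end{theorem}

\begin{proof}
\textbf{(i)} Let $P'$ be a Nash equilibrium with outcome $\mu$. No firm blocks $\mu$, because $\mu\in S(P',C)$. No worker blocks $\mu$ in $(P,C)$, because she could have declared no firm acceptable. Suppose that a pair $(f,w)$ blocks $\mu$ in $(P,C)$.

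Let $w$ move $f$ to the top of $P'_w$, \emph{keeping the order of all other alternatives, including $\emptyset$}. Call the new profile $P''$ and its outcome $\nu$. Since $P'$ is an equilibrium and $f\,P_w\,\mu(w)$, we have $\nu(w)\neq f$. So every alternative above $\nu(w)$ in $P'_w$ is still above $\nu(w)$ in $P''_w$, and any agent or pair blocking $\nu$ in $(P',C)$ would also block it in $(P'',C)$. Hence $\nu\in S(P',C)$, and \eqref{eq:opt}, applied to the market $(P',C)$, gives $C_f(\mu(f)\cup\nu(f))=\mu(f)$.

Put $T=\mu(f)\cup\nu(f)\cup\{w\}$. By substitutability, $C_f(T)\cap(\mu(f)\cup\nu(f))\subseteq\mu(f)$, and so $C_f(T)\subseteq\mu(f)\cup\{w\}\subseteq T$. By consistency, $C_f(T)=C_f(\mu(f)\cup\{w\})$, and this set contains $w$ because $(f,w)$ blocks $\mu$. Lemma \ref{lem:first}, applied to $\nu\in S(P'',C)$, now gives $\nu(w)=f$, a contradiction.

\medskip\noindent
\textbf{(ii)} Let $\mu\in S(P,C)$. By Lemma \ref{lem:unique}, $\psi^C_F(P^\mu)=\mu$. Let $\nu$ be the outcome after a worker $w$ deviates from $P^\mu$. If $\nu(w)=\emptyset$, she does not gain, because $\mu$ is individually rational. So let $\nu(w)=f\in F$, and put $T=\mu(f)\cup\{w\}$.

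A worker other than $w$ declares $f$ acceptable only if she belongs to $\mu(f)$, and in that case she ranks $f$ first. The first fact gives $\nu(f)\subseteq T$. The second, together with Lemma \ref{lem:first} and $w\in\nu(f)$, gives $C_f(T)\subseteq\nu(f)$. By consistency, and because $f$ does not block $\nu$,
\[
C_f(\mu(f)\cup\{w\})=C_f(\nu(f))=\nu(f)\ni w .
\]
Since $(f,w)$ does not block $\mu$ in $(P,C)$, it follows that $\mu(w)\,R_w\,f$. Thus $P^\mu$ is a Nash equilibrium.
\end{proof}

\section{Concluding remarks}\label{sec:final}

Dropping LAD strictly enlarges the class of markets covered. For example, take three workers and a firm with $C_f(T)=\{w_1\}$ if $w_1\in T$ and $C_f(T)=T$ otherwise. This choice function is substitutable and consistent, but it selects two workers from $\{w_2,w_3\}$ and only one from $\{w_1,w_2,w_3\}$.

Firm-optimality is used exactly once, in part (i) of Theorem \ref{thm:S}. Part (ii) uses only that the outcome is stable for the reports. So, when only workers are strategic, every stable matching is an equilibrium outcome under \emph{every} stable rule. Part (i) does not extend in this way, since the worker-optimal stable rule can have unstable equilibrium outcomes even with responsive preferences \citep[see][]{HK09}.

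\begin{thebibliography}{99}

\bibitem[Alcalde(1996)]{Alcalde96}
Alcalde, J. (1996): ``Implementation of stable solutions to marriage problems,'' \emph{Journal of Economic Theory}, 69, 240--254.

\bibitem[Alkan(2002)]{Alkan02}
Alkan, A. (2002): ``A class of multipartner matching markets with a strong lattice structure,'' \emph{Economic Theory}, 19, 737--746.

\bibitem[Alkan and Gale(2003)]{AG03}
Alkan, A. and D. Gale (2003): ``Stable schedule matching under revealed preference,'' \emph{Journal of Economic Theory}, 112, 289--306.

\bibitem[Blair(1988)]{Blair88}
Blair, C. (1988): ``The lattice structure of the set of stable matchings with multiple partners,'' \emph{Mathematics of Operations Research}, 13, 619--628.

\bibitem[Crawford(1991)]{Crawford91}
Crawford, V. P. (1991): ``Comparative statics in matching markets,'' \emph{Journal of Economic Theory}, 54, 389--400.

\bibitem[Gale and Sotomayor(1985)]{GS85}
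Gale, D. and M. Sotomayor (1985): ``Ms.\ Machiavelli and the stable matching problem,'' \emph{American Mathematical Monthly}, 92, 261--268.

\bibitem[Gupta et al.(2015)]{GIM15}
Gupta, S., K. Iwama and S. Miyazaki (2015): ``Stable Nash equilibria in the Gale-Shapley matching game,'' arXiv:1509.04344.

\bibitem[Haeringer and Klijn(2009)]{HK09}
Haeringer, G. and F. Klijn (2009): ``Constrained school choice,'' \emph{Journal of Economic Theory}, 144, 1921--1947.

\bibitem[Juarez et al.(2023)]{JMO23}
Juarez, N., P. B. Manasero and J. Oviedo (2023): ``Nash implementation in a many-to-one matching market,'' arXiv:2305.13956.

\bibitem[Kara and S\"onmez(1996)]{KS96}
Kara, T. and T. S\"onmez (1996): ``Nash implementation of matching rules,'' \emph{Journal of Economic Theory}, 68, 425--439.

\bibitem[Kelso and Crawford(1982)]{KC82}
Kelso, A. and V. Crawford (1982): ``Job matching, coalition formation, and gross substitutes,'' \emph{Econometrica}, 50, 1483--1504.

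\bibitem[Roth(1982)]{Roth82}
Roth, A. E. (1982): ``The economics of matching: stability and incentives,'' \emph{Mathematics of Operations Research}, 7, 617--628.

\bibitem[Roth(1984a)]{Roth84a}
Roth, A. E. (1984a): ``Misrepresentation and stability in the marriage problem,'' \emph{Journal of Economic Theory}, 34, 383--387.

\bibitem[Roth(1984b)]{Roth84b}
Roth, A. E. (1984b): ``Stability and polarization of interests in job matching,'' \emph{Econometrica}, 52, 47--57.

\bibitem[Roth and Sotomayor(1990)]{RS90}
Roth, A. E. and M. Sotomayor (1990): \emph{Two-Sided Matching: A Study in Game-Theoretic Modeling and Analysis}, Cambridge University Press.

\bibitem[Sotomayor(2008)]{Sot08}
Sotomayor, M. (2008): ``The stability of the equilibrium outcomes in the admission games induced by stable matching rules,'' \emph{International Journal of Game Theory}, 36, 621--640.

\bibitem[Sotomayor(2012)]{Sot12}
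Sotomayor, M. (2012): ``A further note on the college admission game,'' \emph{International Journal of Game Theory}, 41, 179--193.

\bibitem[Yaz{\i}c{\i}(2017)]{Yazici17}
Yaz{\i}c{\i}, A. (2017): ``Probabilistic stable rules and Nash equilibrium in two-sided matching problems,'' \emph{International Journal of Game Theory}, 46, 103--124.

\end{thebibliography}

\end{document}
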